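# On which metric spaces can a constant competitive ratio be bought?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online server problem in which servers can be bought at a fixed price. We show that the competitive ratio is bounded independently of the price if and only if the metric space is bi-Lipschitz equivalent to a set of nodes in a weighted tree of finite height (and arbitrary degrees). Randomization does not enlarge this class. It is also exactly the class of spaces on which a constant factor more servers than the adversary's gives a bounded ratio. The proof uses a geometric parameter, the rank $s$ of the space. The best ratio that can be guaranteed for all prices is always between $\Omega(\sqrt s)$ and $2^{O(s)}$. It is polynomial in $s$ on ultrametric spaces and, for randomized algorithms, on spaces of bounded doubling dimension.

**Keywords:** $k$-server, on-line, buying servers, resource augmentation, metric spaces.

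## 1 Introduction

A system that suffers from too many page faults is usually cured by adding memory. The same remedy makes sense for the $k$-server problem of Manasse, McGeoch and Sleator [12], which generalizes paging. Here requests arrive one by one at points of a metric space $M$, a server must be moved to each request before the next is known, and the cost is the total distance travelled.

When the algorithm and the adversary both have $k$ servers, the deterministic competitive ratio is $k$ in every space with more than $k$ points [9, 12]. The randomized ratio is $\Omega(\log k)$ in every such space, and $\Theta(\log^2k)$ in the worst case [5, 14]. There are two classical ways of trying to obtain a constant. The first is to weaken the adversary, which is oblivious throughout this paper.

**Definition 1.** An online algorithm with $k$ servers is *$c$-competitive against $h$ servers* if its expected cost on every request sequence is at most $c$ times the optimal cost with $h$ servers, plus a constant depending only on the initial configurations.

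The second was introduced for paging by Csirik et al. [10]. The algorithm and the adversary start without servers, and both may buy a server at any time and place for a price $\Delta$. The cost is the sum of the prices paid and the distances travelled.

**Definition 2.** A buying algorithm is *$c$-competitive* if its expected cost is always at most $c$ times the optimal cost. Let $\beta(M)$ be the supremum, over all $\Delta>0$, of the best ratio of a randomized buying algorithm on $M$. If $\beta(M)<\infty$, we say that *a constant ratio can be bought* on $M$.

No additive constant is allowed here, since otherwise the problem would be trivial on finite spaces.

A constant ratio can be bought on uniform spaces [10]. Nagy-György [13] used the optimum of the buying problem to define the *demand* of a block of a decomposable space, and obtained $k$-server algorithms for hierarchically well-separated trees (HSTs) of small height. Decomposable spaces are built from blocks, and HSTs by repeating this construction. This suggests asking how far the result of [10] survives such constructions, and on which spaces a constant ratio can be bought at all.

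Several special cases are known. Against $h$ servers, $(1+\varepsilon)h$ servers give a constant ratio on uniform spaces [16] and on weighted stars [17]. Bansal et al. [2] extended this to trees of height $H$, with a deterministic ratio exponential in $H$. On HSTs a randomized ratio linear in $H$ is known [4, 6].

Coester, Koutsoupias and Lazos [8] studied the closely related infinite server problem, in which new servers come from a fixed source. They related it to Definition 1, proved a deterministic lower bound of $3.146$ on the line, and asked whether the ratio is always bounded. Bienkowski et al. [3] showed that it is not. They constructed a tree on which the ratio against $h$ servers is $\Omega(\log\log h)$ for every $k$, and trees of height $H$ on which the infinite server ratio is $\Omega(\log H)$. To our knowledge, no necessary and sufficient condition on the space has been given.

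We show that there is a single obstruction.

**Definition 3.** A *Cantor set of rank* $0$ is a single point. A *Cantor set of rank* $m+1$ is the union of two disjoint Cantor sets $A,B$ of rank $m$, called its *halves*, such that
$$d(A,B)\ge 2\max\{\operatorname{diam}A,\operatorname{diam}B\}.$$
The *rank* of a metric space is the supremum of the ranks of the Cantor sets it contains.

Thus a Cantor set is, up to a constant distortion, built by repeatedly gluing two blocks. No symmetry is required, and the distances in different branches may be unrelated.

We prove that a constant ratio can be bought exactly on the spaces of finite rank, and that these are exactly the spaces which embed with bounded distortion into trees of finite height. Consequently the positive result of [2] already covers, up to bi-Lipschitz equivalence, every space on which such a result holds. We also bound $\beta(M)$ from both sides in terms of the rank.

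## 2 Notation

Several servers may occupy the same point. For a request sequence $\varrho$, let $\mathrm{opt}(\ell,\varrho)$ be the optimal cost with $\ell$ servers whose initial positions can be chosen freely. The optimal cost of the buying problem is
$$\mathrm{opt}_\Delta(\varrho)=\min_\ell\{\mathrm{opt}(\ell,\varrho)+\ell\Delta\}.$$
Following [13], the *demand* $D(\varrho)$ is the least $\ell$ attaining this minimum. We write $D^*$ for the largest demand of a prefix seen so far.

An algorithm is *lazy* if it only moves or buys one server per request, and only to the requested point. By the triangle inequality, every algorithm can be made lazy at no extra cost.

A tree $\mathcal T$ has a root $o$, positive edge lengths and path metric $d_{\mathcal T}$. It may be infinite. Its *height* is the supremum of the numbers of edges on paths from the root. The edge above a node $v$ has length $w_v$.

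Suppose that the points of $M$ are nodes of $\mathcal T$ and $d\le Kd_{\mathcal T}$. We can *follow* an algorithm for $\mathcal T$ in $M$ by moving each real server only when its twin in the tree serves a request. Apart from the first move of each server, this costs at most $K$ times the cost in the tree.

A *chain* is a finite sequence of points, and its *steps* are the distances between consecutive points. An ultrametric is *dyadic* if its nonzero values are integer powers of $2$. Balls are closed. A space has *doubling constant* $\lambda\ge2$ if every ball can be covered by $\lambda$ balls of half the radius. All implicit constants are absolute.

## 3 Algorithm Y

### 3.1 The algorithm

Let $\mathcal T$ have height at most $H\ge1$, let $0<\varepsilon\le1$, and put $\xi=\varepsilon/(8H)$. Algorithm Y has $k$ servers, initially at the root.

Each node $v$ has an integer *quota* $x_v$, the number of servers meant to be in its subtree. We always have $x_o=k$. Each node $v\ne o$ also has an account holding $w_vc_v$ units of money. Initially $x_v=c_v=0$ for $v\ne o$, and the algorithm maintains
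$$x_v\le c_v\le x_v+1+\xi. \tag{1}$$

> When a request arrives, put $e_v=1$ for the requested node and $e_v=0$ for the others. The *load* of $v$ is $a_v=e_v+\sum_u x_u$, where $u$ runs over the children of $v$.
>
> While some node $v$ has $a_v>x_v$, choose such a node and *collect* at it. This means that money flows continuously into its account, at rate $x_u$ from the account of each child $u$ and at rate $e_v$ from outside. Money collected at the root is discarded. The collection stops as soon as one of the following rules applies, and one applicable rule is executed.
>
> – If $v\ne o$ and $c_v=x_v+1+\xi$, increase $x_v$ by one.
>
> – If a child $u$ has $c_u=x_u\ge1$, decrease $x_u$ by one.
>
> When no load exceeds its quota, move the servers so that each subtree contains its quota. The requested node then holds a server.

The *buying version* of Algorithm Y is defined for a space $M$ of diameter at most $\Delta$ whose points are nodes of $\mathcal T$. It works in phases. Put $\eta=\varepsilon/3$.

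> A phase begins with the first request, and with every request that makes $D^*$ exceed the current value of $h$. Set $h=\lfloor(1+\eta)D^*\rfloor$ and $k=\lceil(1+\eta)h\rceil$, and buy servers until there are $k$. During the phase, follow a fresh copy of Algorithm Y with $k$ servers and parameter $\eta$.

Our main results are the following.

**Theorem 4.** *For every metric space $M$ the following are equivalent.*

*(a) A constant ratio can be bought on $M$.*

*(b) A constant ratio can be bought on $M$ by deterministic algorithms.*

*(c) There is an integer $C$ such that, for every $h$, some randomized algorithm with $Ch$ servers is $C$-competitive against $h$ servers.*

*(d) For every $\varepsilon>0$ there is a $C$ such that, for every $h$, some deterministic algorithm with $\lceil(1+\varepsilon)h\rceil$ servers is $C$-competitive against $h$ servers.*

*(e) $M$ has finite rank.*

*(f) $M$ is bi-Lipschitz equivalent to a set of nodes in a tree of finite height.*

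**Theorem 5.** *Let $M$ have finite rank $s\ge1$.*

*(i) $\beta(M)=\Omega(\sqrt s)$.*

*(ii) For every price there is a deterministic buying algorithm with ratio $2^{O(s)}$. If $M$ is ultrametric, the ratio is $O(s^2\log 2s)$.*

*(iii) If $\operatorname{diam}M\le\Delta$ and $0<\varepsilon\le1$, the algorithms in (ii) can be made never to own more than $\lceil(1+\varepsilon)D^*\rceil$ servers. This multiplies the bounds by $O(\varepsilon^{-3}\log(2/\varepsilon))$.*

*(iv) If $M$ has doubling constant $\lambda$, then $\beta(M)=O(s^8\log\lambda)$.*

We first analyze the algorithm and construct the trees on which it is run. Section 4 gives the lower bound, and Section 5 puts the pieces together.

### 3.2 Upper bound

The accounts resemble the credits in Young's algorithm [17]. The potential below is a truncated relative of the entropic potentials in [4, 6].

**Lemma 6.** *Let $k\ge(1+\varepsilon)h$. Algorithm Y serves every request after finitely many collections. Its cost is at most $128H^2\varepsilon^{-2}\ln(8H/\varepsilon)$ times the cost $C$ of any solution with $h$ servers starting at the root.*

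*Proof.* Let $P$ be the money paid from outside up to some moment. Money only moves upwards. Hence the nodes other than the root collect at most $HP$ in total, and the root collects at most $P$. The total variation of all accounts is therefore at most $2HP$.

By the stopping rules, $c_v$ changes by at least $\xi$ before the first change of $x_v$ and between any two consecutive changes. So the cost of the algorithm is at most
$$\sum_{v\ne o} w_v\cdot(\text{number of changes of }x_v)\le 2HP/\xi. \tag{2}$$

It remains to bound $P$. Let $y_v$ be the number of offline servers in the subtree of $v$, and let the offline solution serve each request first. Define
$$g(z,y)=\max\{0,\min\{1,y/z\}-\xi\},\qquad \Phi=\sum_{v\ne o}w_v\int_0^{c_v}g(z,y_v)\,dz .$$
The function $g$ is nondecreasing in $y$, and $\int_0^\infty g(z,y)\,dz=y\ln(1/\xi)$. Thus the offline moves decrease $\Phi$ by at most $C\ln(1/\xi)$ in total. Also
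$$\Phi\le\ln(1/\xi)\sum_{v\ne o} w_vy_v\le C\ln(1/\xi)$$
at all times. Hence the net increase of $\Phi$ caused by collections is at most $2C\ln(1/\xi)$.

Consider a collection at $v$. By (1), the term of a child $u$ decreases at rate $x_ug(c_u,y_u)\le\min\{x_u,y_u\}$. The offline solution covers the request, so $e_v+\sum_uy_u\le y_v$. Therefore the terms of the children decrease at total rate at most
$$\min\{a_v,y_v\}-e_v .$$

If $v\ne o$, then $a_v\ge x_v+1$, and (1) gives $c_v\le(1+\xi)a_v$. The term of $v$ therefore increases at rate
$$a_vg(c_v,y_v)\ge\frac{\min\{a_v,y_v\}}{1+\xi}-\xi a_v\ge\min\{a_v,y_v\}-2\xi a_v .$$
So $\Phi$ changes at rate at least $e_v-2\xi a_v$. If $v=o$, then $a_o>k$, and $\Phi$ changes at rate at least $e_o-h\ge e_o-a_o/(1+\varepsilon)$.

Integrating over all collections, we get
$$2C\ln(1/\xi)\ge P-2\xi HP-\frac P{1+\varepsilon}\ge\frac{\varepsilon P}4 .$$
Together with (2), this gives the stated bound.

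The estimate also holds in the middle of serving a request. Only the finitely many ancestors of requested nodes (including these nodes) ever collect, and each collection ends with a change of a quota. Thus (2) shows that there are only finitely many collections. ∎

**Lemma 7.** *Suppose that $\operatorname{diam}M\le\Delta$, that $d/K\le d_{\mathcal T}\le8d$ on $M$ for some $K\geq1$, and that every point of $M$ is within $4\Delta$ of the root. Then the buying version never owns more than $\lceil(1+\varepsilon)D^*\rceil$ servers, and its ratio is $O(KH^2\varepsilon^{-3}\log(2H/\varepsilon))$.*

*Proof.* The first claim follows from $(1+\eta)^2\le1+\varepsilon$.

Let $\varrho^{(p)}$, $h_p$ and $k_p$ be the requests and the parameters of phase $p$. Purchases and first moves cost at most $2k_p\Delta$ in this phase. By Lemma 6, the other moves cost
$$O\big(KH^2\varepsilon^{-2}\log(2H/\varepsilon)\big)\cdot\big(4h_p\Delta+8\,\mathrm{opt}(h_p,\varrho^{(p)})\big).$$

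Between the beginnings of consecutive phases, $D^*$ grows by a factor greater than $1+\eta$. Moreover $D^*\Delta\le\mathrm{opt}_\Delta(\varrho)$. Hence $\sum_pk_p\Delta=O(\mathrm{opt}_\Delta(\varrho)/\varepsilon)$.

Let $W_p$ be the optimal buying cost of the first $p$ phases. It is attained with at most $h_p$ servers, because the demand at the end of phase $p$ is at most $h_p$. Splitting such a solution at the beginning of phase $p$ gives
$$W_p\ge W_{p-1}+\mathrm{opt}(h_p,\varrho^{(p)}).$$
So $\sum_p\mathrm{opt}(h_p,\varrho^{(p)})\le\mathrm{opt}_\Delta(\varrho)$, and the lemma follows. ∎

### 3.3 Constructing the tree

We first check that the rank is stable under distortion.

**Lemma 8.** *Let $d,\hat d$ be metrics on $M$ with $\alpha d\le\hat d\le K\alpha d$ for some $\alpha>0$. If $d$ has rank $s$, then $\hat d$ has rank less than $(s+1)j$, where $j=\lceil\log_2K\rceil+1$.*

*Proof.* We show that a $\hat d$-Cantor set of rank $mj$ contains a $d$-Cantor set of rank $m$. This is trivial for $m=0$. Otherwise let $A,B$ be the halves. Passing to a half at least halves the diameter. So there are $\hat d$-Cantor sets $A'\subseteq A$ and $B'\subseteq B$ of rank $(m-1)j$ whose $\hat d$-diameters are at most $2^{-j}\hat d(A,B)$. Since $2^j\ge2K$, the distance $d(A',B')$ is at least twice their $d$-diameters. Apply induction to $A'$ and $B'$. ∎

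The next lemma uses the standard single-linkage ultrametric.

**Lemma 9.** *If $M$ has finite rank $s$, there is a dyadic ultrametric $\hat d$ with $12^{-s-1}d\le\hat d\le2d$. If $d$ is an ultrametric, we can take $d\le\hat d\le2d$.*

*Proof.* We claim that a chain from $x$ to $y$ with steps at most $\delta$ contains a Cantor set of rank $m$ whenever $L=d(x,y)\ge12^m\delta$. This is trivial for $m=0$.

For $m\ge1$, take the longest initial segment of the chain that stays within $L/6$ of $x$. Its endpoints are at distance more than $L/6-\delta\ge12^{m-1}\delta$. Take the corresponding final segment near $y$. By induction, both contain Cantor sets of rank $m-1$. Their diameters are at most $L/3$ and their distance is at least $2L/3$, which proves the claim.

For $x\ne y$, let $\hat d(x,y)$ be the least power of two $\delta$ such that some chain with steps at most $\delta$ joins $x$ to $y$. By the claim it exists and exceeds $12^{-s-1}d(x,y)$. The remaining assertions are immediate. ∎

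An ultrametric of small rank may need an HST of unbounded height. We remove the long paths, in the spirit of the height reduction in [1].

**Lemma 10.** *A space $X$ with a dyadic ultrametric $\hat d$ of rank $m$ can be placed in a tree of height at most $m$ so that $\hat d\le d_{\mathcal T}\le4\hat d$, and every point is within $2\operatorname{diam}X$ of the root.*

*Proof.* We use induction on $m$. For $m=0$ the space is a single point, which we take as the root.

Let $m\ge1$. Denote by $w(x)$ the infimum of the powers of two $r$ for which the ball $B(x,r)$ has rank $m$. Then $w(x)$ is zero or a power of two, and $w(x)\le\operatorname{diam}X$.

Two disjoint balls whose radii are powers of two are at distance at least twice the larger radius. They cannot both have rank $m$, since $X$ does not have rank $m+1$. Therefore
$$\hat d(x,y)\le\max\{w(x),w(y)\}\qquad\text{for all }x,y.$$
In particular, at most one point has $w(x)=0$. If there is such a point, place it at the root.

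For any other $x$, call $B(x,w(x)/2)$ the *block* of $x$. It has rank less than $m$. All its points have the same value of $w$ and the same block. If $x\ne y$ do not share a block, then $\hat d(x,y)$ exceeds both $w(x)/2$ and $w(y)/2$. Hence $\hat d(x,y)=\max\{w(x),w(y)\}$.

Construct a tree for each block by induction, and attach it to the root by an edge of length $w(x)$. The distance of $x$ from the root then lies between $w(x)$ and $2w(x)$. Both assertions follow. ∎

For doubling spaces we can avoid the exponential distortion of Lemma 9. The reason is that, in a space of finite rank, a chain must spend a substantial length on steps that are not very short.

**Lemma 11.** *Let $M$ have finite rank $s$, and put $R=32(s+1)$. Given $\theta>0$, call the total length of the steps longer than $\theta$ the weight of a chain. If $d(x,y)\ge R^{s+2}\theta$, then every chain from $x$ to $y$ has weight more than $d(x,y)/(2R^2)$.*

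*Proof.* We prove the following by induction on $m$. If the endpoints of a chain are at distance at least $L\ge R^{m+1}\theta$, and its weight is $W\le(1-16/R)^mL/R^2$, then it contains a Cantor set of rank $m$. The case $m=s+1$ gives the lemma, because $(1-16/R)^{s+1}\ge1/2$.

The case $m=0$ is trivial. Let $m\ge1$, put $\ell=L/R$, and let $x$ be the starting point. Every step is at most $\ell/R$.

For $0\le i\le R-2$, let $p_i$ be the first point of the chain at distance at least $i\ell(1+2/R)$ from $x$. Then $d(p_i,p_j)\ge(j-i)\ell$ for $i<j$. For $i\le R-3$, the $i$th *piece* runs from $p_i$ to the first later point at distance at least $\ell$ from $p_i$. It ends no later than $p_{i+1}$ and stays within $2\ell$ of $p_i$.

The $R-2$ pieces have no steps in common. So each of the $14$ lightest has weight at most
$$\frac W{R-16}\le(1-16/R)^{m-1}\frac{\ell}{R^2}.$$
Two of these have indices differing by at least $13$. Their diameters are at most $4\ell$, and their distance is at least $8\ell$. By induction each contains a Cantor set of rank $m-1$, and the union of these two sets has rank $m$. ∎

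**Lemma 12.** *Let $M$ have finite rank $s\ge1$ and doubling constant $\lambda$, and let $R$ be as above. There is a random ultrametric $\hat d$ such that always $d/2\le\hat d\le R^{s+2}d$, and for all $x,y$,*
$$\mathrm E\,\hat d(x,y)=O(s^3\log^2R\,\log\lambda)\,d(x,y).$$

*Proof.* We apply the random partitions of [7, 11] to a modified distance. For each power of two $r$, put $\theta=r/R^{s+2}$ and $a=r/(8R^2)$. Let $d_r(x,y)$ be the infimum of the weights of the chains from $x$ to $y$. This is a pseudometric with $d_r\le d$, and it vanishes when $d(x,y)\le\theta$. By Lemma 11, $d_r(x,y)<4a$ implies $d(x,y)<r$.

Take a maximal set of *centres* with pairwise $d$-distances greater than $a$. A ball of radius $r$ contains at most $N=\lambda^{O(\log R)}$ centres. Give the centres independent uniform priorities, and choose $t$ uniformly in $[a,2a)$. Assign $x$ to the centre $z$ of highest priority among those with $d_r(x,z)\le t$. There is at least one such centre and there are at most $N$.

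The resulting partition separates $x$ and $y$ if $d(x,y)\ge r$, and does not separate them if $d(x,y)\le\theta$.

To estimate the probability of separation, order the at most $2N$ relevant centres by $\min\{d_r(x,z),d_r(y,z)\}$. If $x$ and $y$ are separated, then for some $j$ the radius $t$ lies between the two distances of the $j$th centre, and this centre has the highest priority among the first $j$. The probability is therefore at most
$$\sum_{j\le2N}\frac{d(x,y)}{ja}=O(R^2\log R\,\log\lambda)\,\frac{d(x,y)}r .$$

For $x\ne y$, let $\hat d(x,y)$ be the largest $r$ at which $x$ and $y$ are separated. This is an ultrametric satisfying the stated deterministic bounds. To bound its expectation, sum over the $O(s\log R)$ values of $r$ between $d(x,y)$ and $R^{s+2}d(x,y)$. ∎

## 4 Random requests on a Cantor set

We now show that every Cantor set of large rank is hard. As in [3], a small advantage of the adversary accumulates over many scales. Our advantage comes from the square-root fluctuations of fair coins, which are also used, for other problems, in [5, 15].

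Fix a Cantor set $S$ of rank $s\ge1$, and put $n=2^s$. Its *parts* are $S$ itself, on level $1$, its halves, on level $2$, and so on, down to the single points on level $s+1$.

For a part $v$ that is not a point, let $\delta_v$ be the largest power of two not exceeding the distance between its halves. Points in different halves of $v$ are then at distance between $\delta_v$ and $4\delta_v$. If a half $u$ of $v$ is not a point, then $\delta_u\le\delta_v/2$. Put
$$\tau_v=|v|\,\delta_v .$$
Note that $\tau_u$ divides $\tau_v$.

Let $T$ be a multiple of $\tau_S$, and divide the time interval $[0,T)$ into *rounds of $S$*, each of length $\tau_S$. At the beginning of a round of a part $v$, a fair coin chooses a half $u$ of $v$. If $u$ is a point, it is requested. Otherwise the round is divided into rounds of $u$, each of length $\tau_u$, and we continue recursively.

This defines a finite random request sequence $\varrho$. At each time there is one *active* part on every level.

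### 4.1 The online cost

**Lemma 13.** *Run a lazy online algorithm on $\varrho$. Let $Q$ be the number of its servers that are ever in $S$, and let $C$ be the total length of its moves between points of $S$. Then*
$$T\le(T/n+4\delta_S)\,\mathrm EQ+4\,\mathrm EC .$$

*Proof.* Let $x_v$ be the number of servers in $v$ after the latest request has been served. For an active part $v$, write $u$ for its active half and $\bar u$ for the other half. The active point holds a server, so at each time
$$1-\frac Qn\le\sum_{v}\Big(\frac{x_u}{|u|}-\frac{x_v}{|v|}\Big)=\sum_v\frac{x_u-x_{\bar u}}{|v|}, \tag{3}$$
where the telescoping sum runs over the active parts on levels $1,\dots,s$.

Consider a round of $v$. Let $Z$ be the value of $x_u-x_{\bar u}$ just before the round, and let $J$ be the number of servers entering $u$ during the round. By laziness, $x_u-x_{\bar u}\le Z+2J$ throughout the round. So the round contributes at most $\delta_v(Z+2J)$ to the time integral of the right-hand side of (3).

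The half $u$ is chosen by a fresh coin, so $Z$ has conditional mean zero. A move between the two halves of a part $v$ is counted in $J$ only for $v$ and for the active parts below it. Since the numbers $\delta$ decrease geometrically, it contributes at most $4\delta_v$, which is at most four times its length. Likewise, a server that is new to $S$ contributes at most $4\delta_S$.

Integrating (3) and taking expectations proves the lemma. ∎

### 4.2 Analyzing the optimal cost

The offline solution will know the majority outcome of groups of consecutive coins. It keeps its servers on points that agree with sufficiently many of these majorities. We first choose the rule that decides what "sufficiently many" means.

For odd $N$, a fixed one of $N$ fair coins agrees with their majority with probability
$$p(N)=\frac12+2^{-N}\binom{N-1}{(N-1)/2}\ge\frac12+\frac1{3\sqrt N}. \tag{4}$$

A *test* of length $m$ consists of odd numbers $N_1,\dots,N_m$ and a monotone function $F:\{0,1\}^m\to\{0,1\}$. Call the $j$th bit *biased* if it equals $1$ with probability $p(N_j)$. Let $q_j$ be the probability that $F=1$ when the bits are independent, the first $j$ are biased and the others are fair. Thus $q_0\le\dots\le q_m$. The *error* and the *cost* of the test are
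$$\max\{q_0,1-q_m\}\qquad\text{and}\qquad\sum_{j=1}^m\frac{q_j-q_{j-1}}{\sqrt{N_j}} .$$

**Lemma 14.** *For every $\gamma\ge4$ there is a test of length $O(\gamma^2)$, error at most $1/\gamma$ and cost $O(1/\gamma)$.*

*Proof.* For $1\le i\le\lceil\log_4\gamma\rceil$, choose an odd $N$ between $\gamma^22^{-i}$ and $3\gamma^22^{-i}$. Let the test $A_i$ have $\lceil18N\ln4^i\rceil$ bits, all with this $N$. It outputs $1$ when the fraction of ones is at least $1/2+1/(6\sqrt N)$. By (4) and Hoeffding's inequality, its error is at most $4^{-i}$.

Put $F_1=A_1$, which has cost at most $\sqrt2/\gamma$. For $i\ge2$ define, on three consecutive groups of bits,
$$F_i(b',b,b'')=\text{majority of }A_i(b'),\ F_{i-1}(b),\ A_i(b'').$$
By induction, the error of $F_i$ is at most $4^{-2i}+2\cdot4^{-i}4^{-i+1}\le4^{-i}$.

We bound the increments $q_j-q_{j-1}$ in each group.

- In the middle group, they are the increments of $F_{i-1}$ multiplied by the probability that the two outer values differ. So they do not grow.
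- In the first group, their sum is at most the probability that $F_{i-1}(b)\ne A_i(b'')$ for fair bits. This is at most $5\cdot4^{-i}$.
- In the last group, their sum is at most the probability that $A_i(b')\ne F_{i-1}(b)$ for biased bits. This is also at most $5\cdot4^{-i}$.

Hence the cost of $F_i$ exceeds that of $F_{i-1}$ by at most $10\cdot4^{-i}2^{i/2}/\gamma$. The last test therefore has cost $O(1/\gamma)$ and error at most $1/\gamma$. Its length is $O(\gamma^2\sum_i i2^{-i})=O(\gamma^2)$. ∎

**Lemma 15.** *There is a constant $c_0$ such that, if $\gamma\ge4$ and $s\ge c_0\gamma^2$, then*
$$\mathrm E\,\mathrm{opt}(\lfloor2n/\gamma\rfloor,\varrho)\le c_0T/\gamma .$$

*Proof.* Take the test of Lemma 14, of length $m$. For large $c_0$ we have $2^{s-m}\ge\gamma$. Call the parts on level $m+1$ *cells*.

For each part $v$ on a level $j\le m$, list its coins in the order of its rounds, and extend the list in both directions by unused fair coins. Cut the list into groups of $N_j$ consecutive coins, using an independent uniformly random offset. The *favourite* of $v$ is the half chosen by the majority of the group containing its latest coin. Before the first round of $v$ we use its first coin.

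The *signature* of a cell is the vector $b\in\{0,1\}^m$ in which $b_j=1$ if and only if the cell lies in the favourite of its level-$j$ ancestor. A cell is *good* if $F(b)=1$. At any time, each signature belongs to exactly one cell. So the good cells contain exactly $q_0n$ points.

The offline solution keeps a server on every point of every good cell. It has one further server, the *runner*. The runner stays at a fixed point of the active cell when this cell is good, and at the active point otherwise. This serves all requests with $q_0n+1\le2n/\gamma$ servers.

Fix a time and a level $j\le m$, and condition on all coins and offsets of the levels $1,\dots,j-1$. They determine the active part $v$ on level $j$, the position of its current coin in its list, and the bits $b_1,\dots,b_{j-1}$ of the active cell. The coins and the offset of $v$ are independent of this information. Therefore:

- conditionally, $b_j=1$ with probability $p(N_j)$, so the bits of the active cell are independent and biased;
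- conditionally, the current coin of $v$ is the first of its group with probability $1/N_j$.

*Changes of favourites.* The favourite of a part $v$ on level $j$ can change only when a round of $v$ starts a new group. We process simultaneous changes from larger parts to smaller ones. Put
$$I_j=\mathrm E_\zeta\big[F(b_1,\dots,b_{j-1},1,\zeta)-F(b_1,\dots,b_{j-1},0,\zeta)\big],$$
where $\zeta$ consists of fair bits. When the favourite changes, $I_j|v|/2$ points of one half cease to lie in good cells, and equally many points of the other half come to lie in good cells. Moving these servers costs at most $4\delta_v\cdot I_j|v|/2=2\tau_vI_j$.

The rounds on level $j$ partition $[0,T)$. By the two observations above, the expected cost of all changes on this level is at most $2T\,\mathrm EI_j/N_j$, where $b_1,\dots,b_{j-1}$ are biased. Now
$$q_j-q_{j-1}=\big(p(N_j)-\tfrac12\big)\,\mathrm EI_j .$$
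By (4), the expected cost on all levels is thus at most $6T$ times the cost of the test, which is $O(T/\gamma)$.

*The runner.* The runner moves only when some round begins. Charge the move to the largest part $v$ whose round begins at that moment. The move stays inside $v$, so it costs at most $4\delta_v=4\tau_v/|v|$.

The levels $j\le m$ contribute at most
$$\sum_{j\le m}4T\,2^{-(s-j+1)}\le4T\,2^{-(s-m)}\le4T/\gamma .$$
A level $j>m$ is charged only while the active cell is not good. At every fixed time this has probability $1-q_m\le1/\gamma$. So these levels contribute at most $4T/\gamma$ in expectation.

The optimal cost is at most the average cost of this solution over the auxiliary random choices, and the lemma follows. ∎

## 5 Proof of Theorems 4 and 5

Suppose that $M$ contains a Cantor set $S$ of rank $s\ge c_0\gamma^2$, where $\gamma\ge4$. Let $\Delta\ge\operatorname{diam}S$, and choose $T\in[n\Delta,2n\Delta]$. By Lemma 13, every buying algorithm has expected cost at least $T/6$. By Lemma 15,
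$$\mathrm E\,\mathrm{opt}_\Delta(\varrho)\le2n\Delta/\gamma+c_0T/\gamma\le(c_0+2)T/\gamma .$$
Hence
$$\beta(M)\ge\frac{\gamma}{6(c_0+2)} . \tag{5}$$

*Proof of Theorem 5.* Part (i) follows from (5) with $\gamma=\sqrt{s/c_0}$, and from $\beta(M)\ge1$ when $s$ is small.

For (ii) and (iii), first let $\operatorname{diam}M\le\Delta$. Lemmas 8, 9 and 10 give a tree satisfying the assumptions of Lemma 7, with $K=12^{s+1}$ and $H=O(s^2)$. For an ultrametric they give $K=1$ and $H=O(s)$. This proves (iii), and with $\varepsilon=1$ it proves (ii) in this case.

For a general price, replace $d$ by $\min\{d,\Delta\}$. This does not increase the optimal cost, and it preserves ultrametrics. It does not increase the rank either, since the halves of a Cantor set of the new metric have diameter at most $\Delta/2$, so their internal distances are unchanged. Run the algorithm for the new metric, and replace each move of true length greater than $\Delta$ by a purchase. This proves (ii).

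For (iv), draw $\hat d$ from Lemma 12 and run the ultrametric algorithm of (ii) on $(M,\hat d)$ with the same price. By Lemma 8, $\hat d$ has rank $O(s^2\log R)$, so the ratio on $(M,\hat d)$ is $O(s^4\log^3R)$. The true cost is at most twice the cost measured in $\hat d$. The expected optimum in $\hat d$ is at most $O(s^3\log^2R\log\lambda)$ times the true optimum. The product of these factors is $O(s^8\log\lambda)$. ∎

*Proof of Theorem 4.* We may assume that $M$ has at least two points. Theorem 5(ii) gives (e)⇒(b), the implication (b)⇒(a) is trivial, and (5) gives (a)⇒(e).

Lemmas 8, 9 and 10 give (e)⇒(f). For (f)⇒(d), we may assume $\varepsilon\le1$. Follow Algorithm Y and apply Lemma 6; the initial positions affect only the additive constant. The implication (d)⇒(c) is trivial.

It remains to prove (c)⇒(e). Suppose that $M$ has infinite rank. For large $h$, put $\gamma=\sqrt{(\log_2h)/c_0}$, and choose a Cantor set whose size $n=2^s$ satisfies
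$$\gamma h/4<n\le\gamma h/2 .$$
Then $s\ge c_0\gamma^2$ and $2n/\gamma\le h$. By Lemma 15, the expected optimal cost with $h$ servers is at most $c_0T/\gamma$ plus a constant.

An online algorithm with $k\le\gamma h/8$ servers has $Q\le n/2$. By Lemma 13, its expected cost is at least $T/8-k\delta_S$. Letting $T\to\infty$, we see that its ratio is at least $\gamma/(8c_0)$. Since $\gamma\to\infty$ with $h$, condition (c) fails. ∎

### Corollaries

In a decomposable space, points in different blocks are at a common distance that is at least the diameter of each block. Each half of a Cantor set then lies in one block. So the rank of the space exceeds the supremum of the ranks of the blocks by at most one.

On a $\mu$-HST with $\mu\ge2$, Cantor sets correspond to subdivisions of complete binary trees. The rank is therefore the *Strahler number* of the underlying tree, the largest height of a complete binary tree of which it contains a rooted subdivision.

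**Corollary 16.** *A constant ratio can be bought on a decomposable space if and only if a common constant ratio can be bought on its blocks. For $\mu\ge2$, the ratio $\beta$ is bounded on a family of $\mu$-HSTs if and only if their Strahler numbers are bounded, whatever their heights and degrees.*

A space without isolated points has infinite rank. Indeed, by induction every open ball contains Cantor sets of each rank: choose two small balls far apart relative to their radii.

By the claim in the proof of Lemma 9, the sets $\mathbb Z$ and $\{1/i:i\ge1\}$ also have infinite rank. On the other hand, $\{2^{-i}:i\ge1\}$ has rank one. So a constant ratio can be bought on the last set but not on $\{1/i:i\ge1\}$, although the two are homeomorphic.

**Corollary 17.** *There is a constant $c>0$ such that, on every space of infinite rank, the randomized ratio against $h$ servers is $\Omega(\sqrt{\log h})$ whenever $h\le k\le ch\sqrt{\log h}$. On the real line this holds for every $k\ge h$, and the infinite server problem has no competitive randomized algorithm.*

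*Proof.* The first statement was shown in the proof of Theorem 4.

On the line, choose $\gamma$ and $n$ as in that proof, with $S\subset[0,1]$ and $T\in[n,2n]$. Present independent copies of $\varrho$ in $S+2i$, for consecutive integers $i$, to the right of all initial positions. A lazy online server travels at least $1$ to enter a copy. By Lemma 13, the expected online cost is at least $T/6$ per copy, however many servers there are.

After the first copy, $\lfloor2n/\gamma\rfloor$ offline servers pay at most $(c_0+6)T/\gamma$ per copy in expectation, including relocation. Let the number of copies tend to infinity. In the infinite server problem $\gamma$ may be arbitrarily large. ∎

## 6 Further questions

Our bounds determine $\beta(M)$ up to a polynomial on ultrametric spaces and on spaces of bounded doubling dimension. On general spaces they leave an exponential gap. Is $\beta(M)$ bounded by a polynomial in the rank for every $M$? By Theorem 5(iv), a counterexample would need a doubling dimension that is superpolynomial in the rank.

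Theorem 4 shows that randomization does not affect whether a constant ratio can be bought. We do not know how much it can improve the constant. In particular, we do not know whether Theorem 5(iv) holds for deterministic algorithms.
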